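# Provable Benefit of AdamW over Sign Descent: Test Loss in Full-Batch Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent is the usual theoretical stand-in for Adam, and under heavy-tailed class imbalance it fits the training data much faster than gradient descent (GD). We ask what happens to the test loss. We study a softmax table with one row per context, trained in full batch from zero on $n$ i.i.d. context–token pairs over $d$ tokens. For every data distribution, AdamW with stabilizer $\epsilon=1/n$ and an explicit weight decay and schedule comes within $\log\log(nd)+O(1)$ nats of an oracle, in expectation, after $O(\log^3(nd))$ steps. The oracle knows the distribution and need only treat equal counts in a context equally. The mechanism is that $\epsilon$ and weight decay together discount the counts, as classical $n$-gram smoothing does.

In contrast, on a language with two power-law contexts and $n=d^\gamma$, $0<\gamma<1/2$, sign descent, Signum and Lion have test perplexity larger by a power of $d$. This holds at every iteration and for every schedule of learning rate and weight decay. For polynomial sample sizes and $\epsilon\le 1/n$, we also find the exact worst-case perplexity exponent of AdamW's fixed point with tuned weight decay. It equals $1/2$ at $\epsilon=0$.

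## 1. Introduction

AdamW [11] is the standard optimizer for language models, and much of its advantage over GD has been traced to heavy-tailed token frequencies [9]. Theory usually captures this advantage through sign descent. On a softmax unigram model with Zipf frequencies, Yadav et al. [16] bound the error of sign descent with weight decay by $O(\log^2 d/T)$, against $O(d/T)$ for normalized GD. They leave Adam itself open. Scaling laws for bigram models point the same way [2, 8].

These results measure how quickly an optimizer fits the frequencies it is given. Under a heavy tail, the frequencies in a finite corpus are misleading. Many test events never occur in training, and those that occur once are overrepresented. Correcting for this was the central problem of $n$-gram modelling [12]. An optimizer that responds equally to rare and common events may therefore pay for its speed in test loss.

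We show that sign descent can pay a polynomial price and that AdamW avoids it. The difference comes from the constant $\epsilon$ in AdamW's denominator, which the sign approximation discards. One occurrence of a token contributes $1/n$ to the gradient. At that scale, $\epsilon$ makes weight decay move a fraction of a count from observed tokens to unobserved ones. The convergence rate remains dimension-free.

Our contributions, all for full-batch training from zero, are the following.

1. On a softmax table, AdamW with $\epsilon=1/n$ reaches near-oracle test loss in polylogarithmically many steps, for every distribution (Theorem 3.1).
2. On a minimal power-law language, no schedule or stopping time saves sign descent from a polynomial loss in perplexity (Theorem 4.1).
3. The scale $1/n$ is critical. Polynomially smaller $\epsilon$ gives polynomially worse fixed points in the worst case, with an exact exponent (Theorem 4.2). Polynomially larger $\epsilon$, like GD, can require a polynomially large total learning rate (Proposition 4.3).

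Appendix B treats general features. Appendix C gives sharper results on the Zipf unigram model of [16].

## 2. Background and Preliminaries

**Notations.** We write $\sigma$ for softmax and use natural logarithms. Operations on vectors and matrices, including $\|\cdot\|_\infty$, are entrywise. A function is $L$-smooth if $\|\nabla f(\theta)-\nabla f(\theta')\|_1\le L\|\theta-\theta'\|_\infty$. Cross-entropy is 1-smooth in the logits [16, Lemma 3.1]. Throughout, $n,d\ge2$, and "with high probability" means with probability tending to one as $d\to\infty$.

**AdamW.** Fix $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Let $\theta_0=0$ and $g_t=\nabla f(\theta_t)$. Let $\bar g_t$ and $v_t$ be the bias-corrected averages of $g_\tau$ and $g_\tau^2$ over $\tau\le t$, with weights proportional to $\beta_1^{t-\tau}$ and $\beta_2^{t-\tau}$. With $0/0=0$, the update is

$$\theta_{t+1}=(1-\lambda\eta_t)\theta_t-\eta_t\frac{\bar g_t}{\sqrt{v_t}+\epsilon}.\tag{1}$$

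Let $\chi(u)=-|u|-\log(1-|u|)$ for $|u|<1$, and $\chi=\infty$ elsewhere. Then $\chi'(u)=u/(1-|u|)$ and $\chi''\ge1$. For $\epsilon>0$, the fixed-point equation of (1) is $\nabla f(\theta)+\epsilon\chi'(\lambda\theta)=0$. For convex $f$, its unique solution minimizes $f+\frac\epsilon\lambda\sum_j\chi(\lambda\theta_j)$. We call it the *AdamW solution*. For $\epsilon=0$, this term means a minimizer of $f$ on $\|\theta\|_\infty\le1/\lambda$, the problem that sign descent with weight decay solves [15].

The iterates can leave the domain of $\chi$, so we use a finite version. Define $\psi(0)=0$ and $\psi'(u)=u/\max\{1-|u|,1/2\}$. Then $\psi$ is 1-strongly convex and $u^2/2\le\psi(u)\le u^2$. Also $\psi\le\chi$, with equality on $[-1/2,1/2]$.

**Theorem 2.1** *Let $f$ be convex and $L$-smooth, $\epsilon\ge0$, $\lambda>0$ and $\eta_t=\frac{2}{\lambda(t+2)}$. Put $F(\theta)=f(\theta)+\frac\epsilon\lambda\sum_j\psi(\lambda\theta_j)$. For all $T\ge1$ and all $\theta$ with $\|\theta\|_\infty\le\frac1{2\lambda}$,*

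$$F(\theta_T)\le F(\theta)+\frac{AL}{\lambda^2T},$$

*where $A$ depends only on $\beta_1,\beta_2$.*

At $\epsilon=0$, this gives AdamW the $O(\log^2d/T)$ rate on the model of [16]. What matters here is that the rate does not depend on $\epsilon$, which leaves $\epsilon$ free to serve a statistical purpose.

## 3. Softmax Bigram Model

The model has one row of logits $w_i\in\mathbb R^d$ for each of finitely many contexts $i$. A context may be the previous token or any longer history.

**Assumption 3.1** *The data are $n$ i.i.d. pairs $(i,k)$ with law $\pi_ip_{ik}$. The context law $\pi$ and the next-token laws $p_i$ are arbitrary.*

Let $N_{ik}$ be the counts and $n_i=\sum_kN_{ik}$. The training and test losses are

$$\boxed{f(W)=-\frac1n\sum_{i,k}N_{ik}\log\sigma(w_i)_k,\qquad \mathcal L(W)=-\sum_{i,k}\pi_ip_{ik}\log\sigma(w_i)_k.}$$

Following Orlitsky and Suresh [13], call a predictor *natural* if, within each context, tokens with equal counts receive equal probabilities. Let $\mathcal L^{\rm nat}$ be the least test loss of a natural predictor chosen with knowledge of both the sample and the true law. The *regret* is

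$$\mathcal R(W)=\mathcal L(W)-\mathcal L^{\rm nat},$$

so $e^{\mathcal R}$ is a perplexity ratio. If the token labels of each context are permuted independently at random, the Bayes predictor is natural. In that setting no learner beats the oracle on average.

Write $W^{\epsilon,\lambda}$ for the AdamW solution, with zero rows for unseen contexts. By symmetry, its predictions and all iterates considered below are natural, so their regret is nonnegative.

Put $\kappa=n\epsilon$. Fix a context with $m=n_i\ge1$ and drop the index $i$. Let $\theta$ be its row of $W^{\epsilon,\lambda}$, let $q=\sigma(\theta)$, and define the *discount* $\delta_k$ by $mq_k=N_k-\delta_k$. The discounts sum to zero. The optimality condition, including at $\kappa=0$, gives

$$\lambda\theta_k=\frac{\delta_k}{|\delta_k|+\kappa}\quad\text{whenever }\delta_k\ne0.\tag{2}$$

For $\kappa>0$ it reads $\delta_k=\kappa\chi'(\lambda\theta_k)$. For $\kappa=0$, only tokens with the largest logit can give up mass.

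Let $K$ and $U=d-K$ be the numbers of seen and unseen tokens in this context. Let $M$ and $Q$ be the true and predicted masses of the unseen ones. In the rest of this section, $\kappa>0$ and

$$\ell=\log\frac{3nd}{\min\{\kappa,1\}},\qquad\lambda=\frac1{3\ell},\qquad\eta_t=\frac2{\lambda(t+2)}.\tag{3}$$

The first lemma shows that the discounts are small, yet leave enough mass for unseen tokens.

**Lemma 3.1** *We have $\lambda\|\theta\|_\infty\le1/3$ and $|\delta_k|\le\kappa/2$. If $\kappa\le1$, then*

$$\frac{\kappa\lambda\min\{K,U\}}{2m}\le Q\le\frac K{2m}.$$

Let $\nu\le1$ be the expected number of distinct training pairs divided by $n$. Let $\bar M$ be the probability that a fresh pair is absent from the sample. The chance of drawing a new pair decreases with the sample size, so $\bar M\le\nu$.

**Lemma 3.2** *If $\kappa\le1$, then $\mathbb E\,\mathcal R(W^{\epsilon,\lambda})\le\bar M\log(\ell/\kappa)+80\nu$.*

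The penalty is only $\epsilon\lambda$-strongly convex, so Theorem 2.1 does not place the iterates close to the solution. Their test losses are nevertheless close.

**Lemma 3.3** *If $\kappa\ge1$ and $T\ge\ell$, then $\mathbb E|\mathcal L(W_T)-\mathcal L(W^{\epsilon,\lambda})|\le A'\sqrt{\ell^3/T}$, where $A'$ depends only on $\beta_1,\beta_2$.*

Taking $\kappa=1$ in the last two lemmas proves the main guarantee.

**Theorem 3.1** *Under Assumption 3.1, run full-batch AdamW with $\epsilon=1/n$ and the parameters (3), so that $\ell=\log(3nd)$. For every $T\ge\ell$,*

$$\mathbb E\,\mathcal R(W_T)\le\nu(\log\ell+80)+A'\sqrt{\ell^3/T}.$$

*In particular, $\lceil\ell^3\rceil$ steps give expected regret at most $\log\log(nd)+O(1)$.*

The hyperparameters depend only on $n$ and $d$. The step count depends neither on the number of contexts nor on their frequencies.

## 4. Limits of Sign Descent and Gradient Descent

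Two contexts suffice for a separation, one predictable and one less so.

**Assumption 4.1** *There are two equally likely contexts, with $p_{1k}\propto k^{-\alpha}$ for a fixed $\alpha\ge1$ and $p_{2k}\propto k^{-1/2}$. The sample size is $n=\lceil d^\gamma\rceil$ for a fixed $\gamma\in(0,1/2)$.*

A *sign method* is any iteration

$$W_0=0,\qquad W_{t+1}=(1-\lambda_t\eta_t)W_t-\eta_t\operatorname{sign}\Big(\sum_{\tau\le t}c_{t\tau}\nabla f(W_\tau)\Big).$$

Here $\eta_t\ge0$ and $0\le\lambda_t\eta_t\le1$. For each $t$, the scalars $c_{t\tau}$ are nonnegative and not all zero. This covers sign descent, Signum and Lion. All coefficients may depend on the sample and on the true law.

**Theorem 4.1** *Under Assumption 4.1, with high probability, every iterate of every sign method satisfies*

$$\mathcal R(W_t)\ge(c-o(1))\log d,\qquad c=\begin{cases}\gamma/2,&\alpha>1,\\ \gamma^2/8,&\alpha=1.\end{cases}$$

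By Theorem 3.1 and Markov's inequality, AdamW has regret $o(\log d)$ with high probability after $O(\log^3d)$ steps. Its perplexity is thus smaller than that of any sign method by a factor of at least $d^{c-o(1)}$. For $\alpha>1$, this factor is $n^{1/2-o(1)}$.

A sign method gives the second context logits as large as any in the model. Logits large enough to fit the first context therefore memorize the second. The next theorem measures exactly how this conflict appears as $\epsilon$ falls below $1/n$.

**Theorem 4.2** *Fix $b\ge1$ and $s\in[0,\infty]$. Let $\epsilon=d^{-s}/n$ and $\bar s=\min\{s,1\}$. Then*

$$\lim_{d\to\infty}\frac1{\log d}\ \sup_{\pi,\,p,\ 2\le n\le d^b}\ \inf_{\lambda>0}\ \mathbb E\,\mathcal R(W^{\epsilon,\lambda})=\frac{\bar s}{1+\bar s}.$$

The case $s=\infty$ is the solution reached by sign descent with weight decay. Even with the best $\lambda$, it loses a factor $d^{1/2+o(1)}$ in the worst case. In the other direction, a large $\epsilon$ slows training.

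**Proposition 4.3** *Under Assumption 4.1 with $\alpha=1$, fix $\tau\in(0,\gamma)$. With high probability, every run of (1) with $\epsilon>0$, $\eta_t\ge0$, $0\le\lambda\eta_t\le1$ and $\sum_{t<T}\eta_t\le\epsilon d^\tau$ satisfies*

$$\mathcal R(W_T)\ge\Big(\tfrac12(\gamma-\tau)(1-\gamma)-o(1)\Big)\log d.$$

*The same holds for GD, with or without momentum, obtained by setting $v_t=0$ and $\epsilon=1$.*

With learning rates at most $d^{o(1)}$, regret $o(\log d)$ therefore takes at least $n\epsilon\,d^{-o(1)}$ steps of AdamW, and $n^{1-o(1)}$ steps of GD.

## 5. Related Works

Yadav et al. [16], Kunstner and Bach [8] and Benhaim et al. [2] compare sign descent with GD on given frequencies. Kar [7] studies a different bias against rare tokens, caused by minibatch noise. Wilson et al. [14] construct a least-squares problem on which adaptive methods overfit. The exact trajectory in our proof of Theorem 4.1 is in the spirit of their argument. Choi et al. [5] show empirically that tuning $\epsilon$ matters.

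Xie and Li [15] identify the constrained problem solved by AdamW at $\epsilon=0$. Chen et al. [3] show that a smoothed sign with decoupled weight decay corresponds to a penalty given by a convex conjugate, and $\chi$ is such a penalty. Theorem 2.1 applies the generalized conditional gradient argument [1], with an error bound for AdamW's moving averages that is uniform in $\epsilon$.

Absolute discounting is due to Ney et al. [12]. Chen and Rosenfeld [4] observed that a Gaussian prior discounts counts in proportion to the weights. Falahatgar et al. [6] bound the risk of explicit absolute discounting through the expected number of distinct symbols. Lemma 3.2 is an analogue of their bound for the discounts that AdamW produces. Our contribution is the finite-time test guarantee for the optimizer itself, together with the separations of Section 4.

## 6. Conclusion and Future Works

On finite heavy-tailed data, sign descent explains AdamW's speed but can miss its test perplexity by a polynomial factor. In full-batch softmax tables, $\epsilon=1/n$ provides both speed and smoothing.

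Several questions remain. With minibatches, gradient noise enters $v_t$ and changes the discounts. Theorem 4.2 concerns fixed points and does not cover early stopping of AdamW. Proposition 4.3 does not exclude polynomially large steps. Finally, our oracle shares no information between contexts, and a comparison with back-off smoothing is open.

## Appendix A. Proofs for Sections 2–4

In a given context, let $\hat p_k=N_k/m$, and let $\bar p$ be $p$ averaged over each class of tokens with equal counts. A natural $q$ has the same loss under $p$ and $\bar p$. Hence $\mathcal R=\sum_i\pi_i\mathcal R_i$ with $\mathcal R_i=\mathrm{KL}(\bar p\|q)$. Unseen contexts have zero regret.

Let $\phi(x,y)=x\log(x/y)-x+y$. It is convex in $x$, and $0\le\phi(x,y)\le(x-y)^2/y$. Jensen's inequality gives

$$\mathcal R_i\le\sum_{k\text{ seen}}\phi(p_k,q_k)+\phi(M,Q).\tag{4}$$

For any union $S$ of count classes, the data-processing inequality gives

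$$\mathcal R_i\ge p(S)\log\frac1{q(S)}-\log2.\tag{5}$$

We write $\theta_\circ$ and $q_\circ$ for the common logit and probability of the unseen tokens.

### A.1. Proof of Theorem 2.1

Let $u_t=\bar g_t/(\sqrt{v_t}+\epsilon)$. By Cauchy–Schwarz,

$$\|u_t\|_\infty\le B:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2},$$

and $B\ge1$. With $\omega_t=2/(t+2)$ and $s_t=-u_t/\lambda$, the update is $\theta_{t+1}=(1-\omega_t)\theta_t+\omega_ts_t$. Thus $\|\theta_t\|_\infty\le B/\lambda$ and $\|\theta_{t+1}-\theta_t\|_\infty\le2B\omega_t/\lambda$. Since $\omega_{t-j}\le(j+1)\omega_t$,

$$\|g_t-g_{t-j}\|_1\le2BL\,j(j+1)\,\omega_t/\lambda.\tag{6}$$

Fix $t$ and one coordinate, and write $g,\bar g,v,u$ for its values. Let $h(z)=-gz+\epsilon\psi(z)$ and $u^*=g/(|g|+\epsilon)$. For $\epsilon>0$, the point $u^*$ minimizes $-gz+\epsilon\chi(z)$. Since $\psi\le\chi$ with equality on $[-1/2,1/2]$,

$$h(u^*)\le h(z)\quad\text{for }|z|\le1/2.$$

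This is immediate for $\epsilon=0$ as well.

On $[-B,B]$, the function $h$ is $2B(|g|+\epsilon)$-Lipschitz. Moreover,

$$(|g|+\epsilon)(u-u^*)=(\bar g-g)+u(|g|-\sqrt v).$$

Put $\beta=\sqrt{\beta_2}$. The weight of lag $j$ is at most $\beta^j$ in $\bar g$ and at most $\beta^{2j}$ in $v$. By the triangle inequality, both $|\bar g-g|$ and $\big||g|-\sqrt v\big|$ are at most $\sum_{j\le t}\beta^j|g_{t-j}-g_t|$. Therefore

$$h(u)\le h(u^*)+4B^2\sum_{j\le t}\beta^j|g_{t-j}-g_t|.$$

Write $\Psi=F-f$. Take $z$ to be the corresponding coordinate of $-\lambda\theta$, sum over coordinates and use (6). This gives

$$\langle g_t,s_t\rangle+\Psi(s_t)\le\langle g_t,\theta\rangle+\Psi(\theta)+\frac{16B^3L\,\omega_t}{(1-\beta)^3\lambda^2}.$$

Let $\Delta_t=F(\theta_t)-F(\theta)$. Smoothness of $f$ and convexity of $f$ and $\Psi$ now yield

$$\Delta_{t+1}\le(1-\omega_t)\Delta_t+E\omega_t^2,\qquad E=\frac{18B^3L}{(1-\beta)^3\lambda^2}.$$

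Since $\omega_0=1$, induction gives $\Delta_T\le4E/(T+2)$. ∎

### A.2. Proof of Lemma 3.1

The discounts $\delta_k=\kappa\chi'(\lambda\theta_k)$ sum to zero, so $\min_k\theta_k\le0\le\max_k\theta_k$. Let $R=\|\theta\|_\infty$ and let $j$ minimize $\theta_j$. Then $q_j\le e^{-R}$, while

$$mq_j\ge|\delta_j|\ge\frac1d\max_k|\delta_k|\ge\frac{\kappa\lambda R}d.$$

Hence $\lambda Re^R\le nd/\kappa\le\lambda\ell e^\ell$, and so $R\le\ell$. This gives $\lambda R\le1/3$ and $|\delta_k|\le\kappa/2$.

Now let $\kappa\le1$ and $U\ge1$; the case $U=0$ is trivial. First, $mQ=\sum_{k\text{ seen}}\delta_k\le K/2$.

For the lower bound, put $z=mq_\circ\le1/2$. Unseen tokens have discount $-z$. Seen tokens have $mq_k\ge1/2$, so $\theta_k-\theta_\circ\ge\log\frac1{2z}$. Since $\chi''\ge1$, their discounts are at least $-z+\kappa\lambda\log\frac1{2z}$. Summing over all tokens,

$$dz\ge\kappa\lambda K\log\frac1{2z}.$$

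If $z\le1/(2e)$, this gives $z\ge\kappa\lambda K/d$. Otherwise the same bound holds because $\lambda\le1/(2e)$. Finally, $Q=Uz/m$ and $KU/d\ge\min\{K,U\}/2$. ∎

### A.3. Proof of Lemma 3.2

Condition on $n_i=m\ge1$, and put $D=\mathbb EK/m\le1$. This ratio is nonincreasing in $m$, and $\mathbb EM\le D$. We first show that

$$\mathbb E\sum_{k\text{ seen}}\frac{(p_k-\hat p_k)^2}{\hat p_k}\le8D,\qquad\mathbb E\frac{mM^2}{\min\{K,U\}}\le4D.\tag{7}$$

Terms involving $M$ are read as zero when $U=0$.

For the first bound, fix a token with count $N$ and mean $y=mp_k$. The binomial law gives $\mathbb E\frac1{N+1}\le\min\{1,1/y\}$. Therefore

$$\mathbb E\frac{(y-N)^2}{N+1}=(y+1)^2\,\mathbb E\frac1{N+1}-(y+1)\le2\min\{y,1\}\le4\,\mathbb P(N\ge1).$$

Since $1/N\le2/(N+1)$ for $N\ge1$, this token contributes at most $8\,\mathbb P(N\ge1)/m$. Summing over tokens proves the first bound.

For the second, let $\Sigma=\sum_{k\text{ unseen}}p_k^2$. The inequality $y^2e^{-y}\le1-e^{-y}$ gives $m\,\mathbb E\Sigma\le D$, and Cauchy–Schwarz gives $M^2/U\le\Sigma$.

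Next, $M^2-\Sigma$ is the conditional probability that two further draws are distinct and new. Among all $m+2$ draws, let $K'$ count the distinct tokens and $\Phi\le K'$ those seen once. By exchangeability,

$$\mathbb E\frac{M^2-\Sigma}K=\mathbb E\left[\frac{\Phi(\Phi-1)}{(m+2)(m+1)(K'-2)};\,K'\ge3\right]\le\frac{2\,\mathbb EK'}{(m+2)(m+1)}\le\frac{2D}m.$$

Since $K\ge1$, we get $\mathbb E[mM^2/K]\le3D$, which completes (7).

We now apply (4). By Lemma 3.1, seen tokens satisfy $q_k\ge\hat p_k/2$ and $|q_k-\hat p_k|\le1/(2m)$. Together with the bounds on $Q$, this gives

$$\phi(p_k,q_k)\le\frac{4(p_k-\hat p_k)^2}{\hat p_k}+\frac1m,\qquad\phi(M,Q)\le M\log\frac{6\ell}\kappa+\frac{mM^2}{\min\{K,U\}}+\frac K{2m}.$$

Consequently, $\mathbb E[\mathcal R_i\mid n_i=m]\le\mathbb E[M\mid n_i=m]\log(\ell/\kappa)+40D$.

It remains to average over contexts. The first terms sum to at most $\bar M\log(\ell/\kappa)$. For the second, let $h_i(m)$ be the expected number of distinct tokens in $m$ draws from $p_i$. Then

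$$\mathbb E\Big[\frac{\pi_ih_i(n_i)}{n_i};n_i\ge1\Big]\le2\,\mathbb E\frac{\pi_ih_i(n_i+1)}{n_i+1}=\frac2{n+1}\,\mathbb E\,h_i\big(\mathrm{Bin}(n+1,\pi_i)\big).$$

The sum over $i$ is twice the value of $\nu$ for $n+1$ samples, which is at most $2\nu$. ∎

### A.4. Proof of Lemma 3.3

Rows evolve independently, and rows of unseen contexts stay at zero. A row with $m\ge1$ samples runs AdamW with stabilizer $\kappa/m$ on the 1-smooth function $-\sum_k\hat p_k\log\sigma(\theta)_k$.

By Lemma 3.1, its solution $\theta$ lies where $\psi=\chi$. It is therefore stationary for the objective $F$ of Theorem 2.1, whose penalty is $(\kappa\lambda/m)$-strongly convex. The Bregman divergence of cross-entropy is a KL divergence, so

$$\mathrm{KL}(q\|\sigma(\theta_T))+\frac{\kappa\lambda}{2m}\|\theta_T-\theta\|_2^2\le\zeta:=\frac A{\lambda^2T}.$$

The test losses of $\theta_T$ and $\theta$ differ by exactly

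$$\mathrm{KL}(q\|\sigma(\theta_T))+\langle q-p,\theta_T-\theta\rangle.$$

Given $m$, we have $\mathbb E\|\hat p-p\|_2^2\le1/m$. Also $\|q-\hat p\|_2^2\le\|q-\hat p\|_\infty\|q-\hat p\|_1\le\kappa/m$. The expected absolute difference is thus at most

$$\zeta+\frac{1+\sqrt\kappa}{\sqrt m}\sqrt{\frac{2m\zeta}{\kappa\lambda}}\le\zeta+2\sqrt{2\zeta/\lambda}.$$

This does not depend on $m$. Average over contexts and substitute $\lambda=1/(3\ell)$. ∎

### A.5. Proof of Theorem 4.1

With high probability, both contexts have at least $n/3$ samples. Also, no token repeats in context 2, because $n^2\sum_kp_{2k}^2=O(n^2\log d/d)\to0$. Its missing mass satisfies $M\ge1-O(n/\sqrt d)\to1$.

Define $r_0=0$ and $r_{t+1}=(1-\lambda_t\eta_t)r_t+\eta_t$. Then $\|W_t\|_\infty\le r_t$.

We claim that row 2 equals $r_t$ on seen tokens and $-r_t$ on unseen tokens. Whenever the row has this form, each seen token has probability strictly below $1/n_2$. The gradient is then negative on seen tokens and positive on unseen ones. Nonzero nonnegative combinations of such gradients keep these signs, so the claim follows by induction.

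Write $2r_t=(1-\xi)\log d$. In context 2, $Q\le de^{-2r_t}/n_2\le3d^{\xi-\gamma}$. By (5) and nonnegativity,

$$\mathcal R_2\ge M(\gamma-\xi)_+\log d-\log6.$$

In context 1, every predicted probability is at most $e^{2r_t}/d=d^{-\xi}$. Fix $\tau\in(0,\gamma)$ and let $S=\{k:\hat p_k\ge d^{-\tau}\}$. Since $|S|\le d^\tau$,

$$\mathcal R_1\ge p(S)(\xi-\tau)_+\log d-\log2.$$

Adding the two bounds eliminates $\xi$:

$$\mathcal R(W_t)\ge\tfrac12\min\{M,p(S)\}(\gamma-\tau)\log d-O(1).$$

The right side depends only on the sample. By a Chernoff bound, with high probability $S$ contains every token with $p_k\ge2d^{-\tau}$. If $\alpha>1$, then $p(S)\to1$, and $\tau$ can be arbitrarily small. If $\alpha=1$, then $p(S)\ge\tau-o(1)$, and we take $\tau=\gamma/2$. ∎

### A.6. Proof of Theorem 4.2

Here $\kappa=d^{-s}$. Put $a=\bar s/(1+\bar s)$.

#### A.6.1. Upper bound

We first show that $\mathbb E[M\log(d/U)]=O(1)$ in every context. If $U\ge d/2$, the quantity is at most $\log2$. Otherwise $d\le2m$, and

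$$M\log\frac dU\le M\log\frac1M+M\log\frac{2mM}U\le1+\frac{2mM^2}U.$$

Its expectation is bounded by (7).

Taking $\lambda=1$ gives test loss at most $\log d+2$. The oracle loses at least $M\log U$ in each context. Hence

$$\mathbb E\,\mathcal R\le(1-\bar M)\log d+O(1).\tag{8}$$

We claim that a second choice of $\lambda$ gives

$$\mathbb E\,\mathcal R\le\bar s\bar M\log d+O(\log\log d).\tag{9}$$

For $s\le1$, this is Lemma 3.2. For $s>1$, take $\lambda=2/\log d$, so that $q_\circ\ge d^{-2}$.

Suppose a seen token has $q_k<\hat p_k/2$. Then $\delta_k>N_k/2$, so some token $j$ has $mq_j\ge-\delta_j\ge N_k/(2d)$. By (2), $\lambda(\theta_k-\theta_j)\ge2-2(d+1)\kappa$. For large $d$, it follows that

$$q_k\ge q_j\,d^{1-(d+1)\kappa}\ge\hat p_k/4.$$

Thus all seen tokens have $q_k\ge\hat p_k/4$. Applying (4),

$$\mathcal R_i\le\log4+\sum_{k\text{ seen}}\phi(p_k,\hat p_k)+M\log d+M\log(d/U).$$

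Together with (7), this proves (9).

Since $\min\{1-\bar M,\bar s\bar M\}\le a$, the bounds (8) and (9) give the upper bound.

#### A.6.2. Lower bound

The case $s=0$ is trivial, so let $s>0$ and $n=\lfloor d/\log d\rfloor$. Context 1 has probability $a$ and a deterministic next token. Context 2 has probability $1-a$ and a uniform next token. With high probability, context 1 is seen, and context 2 has $m\ge n/3$ samples with all counts at most $\log d$.

Fix any $\lambda$ and put $\rho=2/(\lambda\log d)$. Since $\|W^{\epsilon,\lambda}\|_\infty\le1/\lambda$, we have $\mathcal R_1\ge(1-\rho)_+\log d$.

In context 2, $M\to1$. Put $z=mq_\circ$. If $z\le\kappa\log d$, then $Q\le dz/m\le d^{-\bar s+o(1)}$.

Otherwise, some seen token has $\delta_k\ge Uz/K\ge z>\kappa\log d$. By (2),

$$\theta_k-\theta_\circ\ge(1-1/\log d)\,\rho\log d.$$

Also $q_k\le\hat p_k\le(\log d)/m$, so $Q\le d^{-\min\{\rho,1\}+o(1)}$.

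In both cases, (5) gives $\mathcal R_2\ge(\min\{\bar s,\rho\}-o(1))\log d$, uniformly in $\lambda$. Finally, $\min\{\bar s,\rho\}\ge\bar s\min\{\rho,1\}$ and $(1-a)\bar s=a$. Therefore

$$a(1-\rho)_++(1-a)\min\{\bar s,\rho\}\ge a.$$

Regret is nonnegative on the remaining event, so the bound holds in expectation. ∎

### A.7. Proof of Proposition 4.3

In context 1, the gradient entry of token $k$ is always at least $-\hat p_k$. For unseen tokens it is at most $1/U\le2/d$. The averages $\bar g_t$ obey the same bounds, and weight decay only moves logits toward zero. For large $d$, the final logits therefore satisfy

$$\theta_k\le d^\tau\hat p_k,\qquad\theta_\circ\ge-2d^{\tau-1}\ge-1.$$

Let $S=\{k:0<\hat p_k\le d^{-\tau}\}$. Then $q(S)\le2e^2n/d$. For any fixed $\gamma'<\gamma$, Chernoff bounds show that with high probability $S$ contains all $k\in[d^\tau,d^{\gamma'}]$. Hence $p(S)\ge\gamma-\tau-o(1)$. Apply (5) and multiply by $\pi_1=1/2$. ∎

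## Appendix B. Softmax Linear Model

Now let the logits be $Wx$ for arbitrary features $x$, as in Appendix B of [16]. Let $f$ and $\mathcal L$ be the empirical and population cross-entropies for $n$ i.i.d. examples. AdamW then has an $\ell_\infty$ iteration complexity and a Euclidean sample complexity at the same time.

**Theorem B.1** *Suppose $\|x\|_2\le1$ and $\|x\|_1^2\le L$ almost surely. Run full-batch AdamW with $\epsilon,\lambda>0$ and the schedule of Theorem 2.1. For every fixed $V$ with $\|V\|_\infty\le1/(2\lambda)$,*

$$\mathbb E\,\mathcal L(W_T)\le\mathcal L(V)+\epsilon\lambda\|V\|_F^2+\frac{C\log^3(nd)}{\epsilon\lambda n}+\frac{AL}{\lambda^2T},$$

*where $C$ is absolute. Tuning $\epsilon$ and $\lambda$ to $V\ne0$ gives excess loss*

$$O\Big(\frac{\|V\|_F\log^{3/2}(nd)}{\sqrt n}+\frac{L\|V\|_\infty^2}T\Big).$$

**Proof** The function $f$ is $L$-smooth because $\|Wx\|_\infty\le\|W\|_\infty\|x\|_1$. With $\mu=\epsilon\lambda$, Theorem 2.1 gives

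$$f(W_T)+\tfrac\mu2\|W_T\|_F^2\le f(V)+\mu\|V\|_F^2+\frac{AL}{\lambda^2T}.$$

It remains to bound $\mathbb E\sup_W[\mathcal L(W)-f(W)-\frac\mu2\|W\|_F^2]$.

Let $Z(R)=\sup_{\|W\|_F\le R}(\mathcal L-f)(W)\ge0$. We use Zhang's covering bound [17, Theorem 4]. On $N$ points of the Euclidean unit ball, linear forms of norm at most $R$ have a sup-norm $r$-cover of log-size at most $36(R/r)^2\log_2(2\lceil4R/r+2\rceil N+1)$.

As in [10], apply this to the $nd$ matrices $e_kx_i^\top$. Cross-entropy is 2-Lipschitz in the sup-norm of the logits, and it lies within $2R$ of $\log d$. Symmetrization and Dudley's integral, truncated at $R/\sqrt n$, give $\mathbb EZ(R)=O(R\log^{3/2}(nd)/\sqrt n)$. Changing one example changes $Z(R)$ by at most $4R/n$. By McDiarmid's inequality,

$$\mathbb EZ(R)^3\le(aR)^3,\qquad a=O\big(\log^{3/2}(nd)/\sqrt n\big).$$

Put $R_j=2^ja/\mu$. The ball of radius $R_0$ contributes at most $a^2/\mu$ to the expected supremum. The shell $R_{j-1}<\|W\|_F\le R_j$ contributes at most

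$$\mathbb E\big(Z(R_j)-\mu R_j^2/8\big)_+\le\frac{64\,\mathbb EZ(R_j)^3}{\mu^2R_j^4}\le64\cdot2^{-j}\frac{a^2}\mu.$$

Summing over $j$ completes the proof. ∎

## Appendix C. Softmax Unigram Model

We return to the model of [16]. It has one context, with $p_k=1/(kH)$ and $H=\sum_{k\le d}1/k$. Here AdamW's perplexity ratio can be made arbitrarily close to one, while that of the sign descent solution diverges.

**Theorem C.1** *Let $n=\lceil d^\gamma\rceil$ for a fixed $\gamma\in(0,1)$. The following hold with high probability.*

1. *Fix $\delta\in[1/2,1)$. Run AdamW with $n\epsilon=\delta(2+4\gamma)/(1-\gamma)$ and the parameters (3). If $T/\log^3d\to\infty$, then $\mathcal R(\theta_T)\le(1-\gamma)\log(1/\delta)+o(1)$.*
2. *For every $\lambda>0$, $\mathcal R(W^{0,\lambda})\ge\big(\frac{1-\gamma}2-o(1)\big)\log\log d$.*

**Proof** All limits below are in probability. Call $k$ *light* if $np_k<1$ and *heavy* otherwise. There are at most $n/H$ heavy tokens. The light tokens have mass $1-\gamma+o(1)$, and $n\sum_{\text{light}}p_k^2=O(1/H)$.

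Three quantities therefore have mean $O(1/H)$:

- the true mass of seen light tokens;
- the empirical mass of repeated light tokens;
- the true mass of unseen heavy tokens.

It follows that $M\to1-\gamma$. Also, $(1-\gamma+o(1))n$ tokens are seen once and $o(n)$ tokens are seen more often.

**Part 1.** Here $\kappa\ge1$, so by Lemma 3.3 it suffices to study the solution. Let $\theta_*$ and $\delta_*$ be the logit and discount of a token seen once. Since $|\delta_k|\le\kappa/2$,

$$Q=\frac1n\sum_{k\text{ seen}}\delta_k=(1-\gamma)\delta_*+o(1).$$

Also $\kappa\lambda|\theta_\circ|\le nq_\circ\le n/U$, so $\theta_\circ\to0$. Comparing a token seen once with an unseen token gives

$$\theta_*=(1-\gamma)\log d+\log\frac{1-\delta_*}Q+o(1).$$

Our choice of $\kappa$ makes $\kappa\chi'(\lambda(1-\gamma)\log d)\to\delta$. If $\delta_*$ were below $\delta$ by a fixed amount, the second logarithm would be bounded below. Then $\delta_*=\kappa\chi'(\lambda\theta_*)\ge\delta-o(1)$, a contradiction. If $\delta_*$ were above $\delta$ by a fixed amount, that logarithm would be bounded above, giving $\delta_*\le\delta+o(1)$. Hence $\delta_*\to\delta$, and

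$$\phi(M,Q)\to(1-\gamma)\big(\log(1/\delta)-1+\delta\big).$$

Logits increase with counts. Seen tokens therefore satisfy $nq_k\ge\max\{1-\delta_*,N_k-\kappa/2\}\ge cN_k$ for a constant $c\in(0,1)$.

For heavy seen tokens, $\phi(p_k,q_k)=O\big((p_k-\hat p_k)^2/\hat p_k+1/n\big)$. By the per-token bound in A.3, these terms sum to $o(1)$.

For light seen tokens, $\phi(p_k,q_k)\le p_k\log(1/c)+q_k$. Those seen once have $q_k=(1-\delta_*)/n$, and the others have $q_k\le(1+\kappa)\hat p_k$. These terms sum to at most $(1-\gamma)(1-\delta)+o(1)$. Adding the contributions in (4) proves the claim.

**Part 2.** Let $q_{\max}=\max_kq_k$. By (2), only tokens with $q_k=q_{\max}$ can have $q_k<\hat p_k$. Therefore

$$Q\le\sum_{k:\ \hat p_k>q_{\max}}\hat p_k.$$

Put $Y=\sqrt H\log H$, so that $e^Y=d^{o(1)}$. With high probability, $\|\hat p-p\|_\infty\le n^{-1/3}$.

If $q_{\max}\le e^{-2Y}$, take $S=\{k:\hat p_k\ge e^{-Y}\}$. Then $p(S)\ge Y/(2H)$ and $q(S)\le e^{-Y}$. By (5), the regret is at least $\frac12\log^2H-\log2$.

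If $q_{\max}>e^{-2Y}$, every token in the sum above has $\hat p_k\le2p_k$ and $k\le e^{2Y}$. Thus $Q\le5Y/H$, and (5) gives

$$\mathcal R\ge M\log\frac H{5Y}-\log2=\Big(\frac{1-\gamma}2-o(1)\Big)\log\log d.\qquad∎$$
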